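# Maximum Rank Aggregation without Consensus: A Spencer-Type Theorem for Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Maximum rank aggregation* asks for a ranking of $n$ candidates that minimizes the largest Kendall-tau distance to $m$ input rankings. Two opposite inputs already force a distance of $\frac12\binom n2$, so no voter can be promised agreement on more than half of the pairs. This paper determines how close to one half all voters can be brought simultaneously, with no assumption on the input.

For $4\le m\le n$, we prove that the largest possible optimum is $\frac12\binom n2+\Theta(m^{3/2})$. The excess over one half is thus independent of the number of candidates, whereas a random ranking deviates by about $n^{3/2}$. We also determine the order of the excess for every $m>n$. The upper bound uses the Borsuk–Ulam theorem. By a different argument, we give a randomized polynomial-time algorithm with excess $O(m^{3/2}\log^2 2m)$. The algorithm extends to incomplete rankings: if each candidate is ranked by at most $t$ voters, then every voter agrees with the output on half of her pairs, up to an error of $O(t^{3/2}\log^5 2m)$. All the upper bounds hold for arbitrary pairwise preferences with weights at most one.

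**Keywords and phrases** Rank Aggregation, Center Problem, Discrepancy, Borsuk–Ulam Theorem, Maximum Acyclic Subgraph

## 1 Introduction

Voting, meta-search and peer review all require merging conflicting rankings into one [12]. When no participant should be treated badly, the natural objective is the distance to the farthest input ranking. The resulting problem is called *maximum rank aggregation*, or the *center ranking* problem. Distance is usually measured by the Kendall-tau metric, which counts the pairs of candidates that two rankings order differently. The problem is NP-hard [10, 5], and returning any input ranking gives a 2-approximation.

Alvin and Chakraborty [2] obtained a $(1+\varepsilon)$-approximation when the inputs are drawn from a Mallows model. Their analysis rests on the fact that the hidden ranking of the model is at almost the same distance from all the samples, so it shares the disagreement evenly among the voters. They set aside the regime in which the samples have little in common, and they ask what can be done without assumptions on the input.

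This leads to a basic question. *When there is no hidden ranking, how evenly can the disagreement be shared, and how much agreement can be guaranteed to every voter?*

Write $N=\binom n2$. If the input contains a ranking and its reverse, every output is at distance at least $N/2$ from one of them. A uniformly random output is at expected distance $N/2$ from every input, but its standard deviation is $\Theta(n^{3/2})$. For partial preferences, the fluctuation can be as large as the mean. A voter who only names a favorite agrees with a random ranking on a uniformly distributed number of her $n-1$ pairs.

For bit strings under the Hamming distance, the corresponding question is answered by Spencer's theorem [28]: the excess over half the length is $O(\sqrt m)$, however long the strings are. Its proof needs coordinates that can be set independently. The pairs in a ranking are linked by transitivity, and moving one candidate can change $n-1$ of them.

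### 1.1 Our Contribution

We show that the number of candidates is nevertheless irrelevant once it exceeds the number of voters. Let $\mathsf{OPT}(S)$ be the optimal radius of a set $S$ of rankings, and define

$$\Delta(n,m)=\begin{cases} m^{3/2} & \text{if } m\le n,\\ n^{3/2}\sqrt{\min\{n,\log(2m/n)\}} & \text{if } m>n.\end{cases}$$

▶ **Theorem 1.** *Let $n\ge2$ and $m\ge4$. The maximum of $\mathsf{OPT}(S)$ over all sets $S$ of at most $m$ rankings of $n$ candidates is $N/2+\Theta(\Delta(n,m))$. Moreover, for every such $S$ there is a ranking $\sigma$ with $|d(\sigma,\pi)-N/2|=O(\Delta(n,m))$ for all $\pi\in S$.*

The main case is $m\le n$, where a direct use of Spencer's theorem gives only $O(n\sqrt m)$. We first use the Borsuk–Ulam theorem to find a fractional ranking that is exactly balanced and in which only $2m$ candidates have an uncertain position. We then round it in three steps, each of which is linear.

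The topological step does not give an efficient algorithm. Our second result comes within a polylogarithmic factor of the same bound in polynomial time.

▶ **Theorem 2.** *There is a randomized algorithm that, given any $m$ rankings of $n$ candidates, runs in expected polynomial time and outputs a ranking $\sigma$ with $|d(\sigma,\pi)-N/2|=O(m^{3/2}\log^2 2m)$ for every input ranking $\pi$.*

The algorithm inserts the candidates one at a time, each at the top or at the bottom. A late insertion decides almost $n$ pairs, so its effect is far larger than the error we can afford. The key idea is a greedy insertion order in which the effect of each insertion can be offset by the insertions that precede it. We then choose the sides in reverse order by a random walk.

The same algorithm gives a bound in the style of Beck and Fiala [7] when voters rank only some of the candidates, as reviewers do.

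▶ **Theorem 3.** *Suppose that voter $i\in[m]$ ranks a subset $L_i$ of the candidates, and that each candidate lies in at most $t$ of these subsets. In expected polynomial time one can find a ranking of all the candidates that, for every $i$, disagrees with voter $i$ on $\frac12\binom{|L_i|}{2}\pm O(t^{3/2}\log^5 2m)$ pairs.*

The error depends neither on $n$ nor on the lengths of the lists. By Theorem 1, the exponent $3/2$ cannot be lowered.

These results also apply to inputs whose optimal radius is small. For a ranking with ties $\omega$, let $d(\omega,\pi)$ charge $1$ for each oppositely ordered pair and $1/2$ for each tied pair, as in [13].

▶ **Corollary 4.** *Given $m$ rankings and a ranking with ties $\omega$, the ties can be broken so that the distance to each of the $m$ rankings changes by $O(m^{3/2})$. A change of $O(m^{3/2}\log^2 2m)$ can be achieved in expected polynomial time.*

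So allowing ties in the output lowers the optimum by $O(m^{3/2})$ at most. Theorem 1 shows that this is tight for $4\le m\le n$, since tying all candidates gives radius $N/2$.

Theorem 2 is an additive approximation algorithm on inputs with $\mathsf{OPT}(S)\ge N/2$. We do not claim a better multiplicative approximation factor on all inputs.

### 1.2 Related Works

The median version of rank aggregation has a polynomial-time approximation scheme [17]. The center version is hard already for three rankings [24], and constant-factor algorithms for some of its generalizations appear in [21]. Lederer, Peters and Wąs [19] bound the distance to an input ranking in terms of its weight in the profile. Our guarantee is the same for all voters.

Reversing the output shows that the covering radius of a code $S$ in the Kendall-tau metric is $N-\mathsf{OPT}(S)$. Theorem 1 therefore also determines how far below $N/2$ the covering radius of $m$ codewords can be, up to a constant factor. Kendall-tau covering codes were studied in [14].

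For general pairwise preferences, we are solving many instances of *maximum acyclic subgraph* with a single ordering. Even for one instance, beating the factor $1/2$ by a constant is hard under the Unique Games Conjecture [16]. Simultaneous guarantees for cuts and other constraint satisfaction problems appear in [18, 9].

The Komlós and Beck–Fiala conjectures were recently proved [15]. Applied directly to our insertion vectors, they give an error of $O(n\sqrt t)$, which still grows with $n$. The "discrepancy of permutations" [25] is a different problem, about two-coloring the prefixes of given permutations. To our knowledge, bounds independent of $n$ were not known for our problem.

We use several existing ideas. Halving by the Borsuk–Ulam theorem is familiar from necklace splitting [1]. Insertion at either end is a classical device for acyclic subgraphs [8]. The log-determinant potential is standard for online leverage scores [11]. Our signing step is a variant of the self-balancing walk of Alweiss, Liu and Sawhney [3] in a metric that changes over time. It is also related to nearest-plane rounding [4] and the Gram–Schmidt walk [6].

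## 2 Preliminaries

The candidates are $[n]=\{1,\dots,n\}$, and $a\prec_\sigma b$ means that the ranking $\sigma$ places $a$ before $b$. The Kendall-tau distance $d(\sigma,\pi)$ is the number of pairs that $\sigma$ and $\pi$ order differently, and $\mathsf{OPT}(S)=\min_\sigma\max_{\pi\in S}d(\sigma,\pi)$. Logarithms are natural unless a base is shown. All hidden constants are absolute.

**Preference matrices**

▶ **Definition 5** (Preference matrix). *A* preference matrix *is a skew-symmetric $n\times n$ matrix with entries in $[-1,1]$. Given preference matrices $A_1,\dots,A_m$, let $A(a,b)=(A_1(a,b),\dots,A_m(a,b))$. The* imbalance *of a ranking $\sigma$ is the vector*

$$f(\sigma)=\sum_{a\prec_\sigma b}A(a,b)\in\mathbb R^m .$$

*Voter $i$* involves *candidate $a$ if row $a$ of $A_i$ is nonzero. The instance has* load at most $t$ *if each candidate is involved by at most $t$ voters.*

If voter $i$ ranks a set $L_i$, put $A_i(a,b)=1$ when she places $a$ before $b$, put $A_i(a,b)=-1$ when she places $b$ before $a$, and put $0$ elsewhere. Then $\sigma$ disagrees with her on exactly

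$$\tfrac12\tbinom{|L_i|}2-\tfrac12 f_i(\sigma) \tag{1}$$

pairs. Our goal is therefore to make $\|f(\sigma)\|_\infty$ small. The load is always at most $m$, and load at most $t$ implies $\|A(a,b)\|_2\le\sqrt t$. In algorithmic statements, the entries are rational.

**Two-ended insertion**

Fix an order $b_1,\dots,b_n$ of the candidates and signs $\varepsilon_k\in\{\pm1\}$. Start with an empty list, and insert $b_k$ at the top if $\varepsilon_k=1$ and at the bottom otherwise. By skew-symmetry, the resulting ranking satisfies

$$f(\sigma)=\sum_{k=1}^n\varepsilon_kw_k,\qquad\text{where } w_k=\sum_{l<k}A(b_k,b_l). \tag{2}$$

**Two classical tools**

The Borsuk–Ulam theorem states that every continuous odd map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero [26]. We use Spencer's theorem in its linear discrepancy form.

▶ **Theorem 6** ([28, 22]; see also [23]). *There is a constant $C_0$ such that for all $v_1,\dots,v_p\in[-B,B]^m$ and $x\in[0,1]^p$, some $y\in\{0,1\}^p$ satisfies*

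$$\Big\|\sum_j(y_j-x_j)v_j\Big\|_\infty\le C_0B\sqrt m .$$

*If $p\le m$, the bound can be replaced by $C_0B\sqrt{p\log(2m/p)}$.*

Taking every $x_j=1/2$ gives signs $\varepsilon_j$ for which $\|\sum_j\varepsilon_jv_j\|_\infty$ is at most twice these bounds.

## 3 Existence of a Balanced Ranking

In this section, we prove the upper bound for arbitrary preference matrices.

▶ **Theorem 7.** *For any $m$ preference matrices on any number of candidates, there is a ranking $\sigma$ with $\|f(\sigma)\|_\infty\le 8C_0m^{3/2}$.*

We begin with an overview. Give each candidate a real score, round the scores to integers at random, and rank by the rounded scores. The expected imbalance is a continuous odd function of the scores. It vanishes when all scores are equal, but that zero is of no use. We apply the Borsuk–Ulam theorem on a sphere of score vectors chosen so that none of them has many near-ties (Lemma 8). It then remains to round $O(m)$ scores. The expected imbalance is quadratic in these scores, but a parity argument reduces the rounding to linear problems.

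For $x\in\mathbb R^n$, let $X_1,\dots,X_n$ be independent integer random variables with $\Pr[X_a=j]=\max\{0,1-|x_a-j|\}$. Define

$$F(x)=\sum_{a<b}A(a,b)\,\mathbb E[\operatorname{sgn}(X_b-X_a)] .$$

The map $F$ is continuous and satisfies $F(-x)=-F(x)$. Call $a$ *crowded* in $x$ if $|x_a-x_b|<2$ for some $b\ne a$.

▶ **Lemma 8.** *There is an $x\in\mathbb R^n$ with $F(x)=0$ in which at most $2m$ candidates are crowded.*

**Proof.** If $n\le 2m$, take $x=0$. Otherwise, we choose points $v_1,\dots,v_n\in\mathbb R^{m+1}$ as follows. For a forest on $[n]$ with $m+1$ edges, consider the determinant of the vectors $v_a-v_b$, one for each edge $ab$. This is a nonzero polynomial in the points, because differences along the edges of a forest can be prescribed freely. Choose the points so that all these determinants are nonzero.

For each such forest, the function $u\mapsto\max_{ab}|\langle u,v_a-v_b\rangle|$, with the maximum over its edges, is continuous and positive on the unit sphere. There are finitely many forests, so after scaling the points we may assume that all these functions are at least $2$.

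Let $x(u)_a=\langle u,v_a\rangle$. The map $u\mapsto F(x(u))$ is continuous and odd, so it vanishes at some unit vector $u$. Put $x=x(u)$. The graph of pairs with $|x_a-x_b|<2$ contains no forest with $m+1$ edges. Hence its spanning forest has at most $m$ edges, and it has at most $2m$ non-isolated vertices. ◀

**Proof of Theorem 7.** Take $x$ from Lemma 8 and write $x_a=j_a+\theta_a$, where $j_a=\lfloor x_a\rfloor$. Keep the integers $j_a$ fixed and regard $F$ as a function of $\theta\in[0,1]^n$. For $j_a\le j_b$,

$$\mathbb E[\operatorname{sgn}(X_b-X_a)]=\begin{cases}\theta_b-\theta_a&\text{if } j_b=j_a,\\ 1-\theta_a(1-\theta_b)&\text{if } j_b=j_a+1,\\ 1&\text{if } j_b\ge j_a+2.\end{cases}$$

If $|j_a-j_b|\le1$ and $a\neq b$, then both $a$ and $b$ are crowded in $x$. So every partial derivative of $F$ has $\ell_\infty$-norm at most $2m$.

A product $\theta_a\theta_b$ occurs only when $j_a$ and $j_b$ have different parities. Thus $F$ is affine in the variables with even $j_a$ when the other variables are fixed. By Theorem 6, we can round these variables to $\{0,1\}$ while changing $F$ by at most $2C_0m^{3/2}$ in each coordinate. We then do the same for the variables with odd $j_a$. This gives integer scores $x'$ with

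$$\Big\|\sum_{(a,b):\,x'_a<x'_b}A(a,b)\Big\|_\infty\le4C_0m^{3/2}.$$

Rank the candidates by increasing $x'$. Tied candidates are crowded in $x$, so every class of tied candidates has size at most $2m$. Order each class by two-ended insertion. By Equation 2, the tied pairs of all classes together contribute a signed sum of vectors in $[-2m,2m]^m$. By Theorem 6, some choice of signs makes this contribution at most $4C_0m^{3/2}$ in each coordinate. Adding the two bounds proves the theorem. ◀

## 4 Completing the Proof of Theorem 1

For the lower bound, we use pairs of voters who disagree on everything except one cut. Their combined imbalance is a linear function of the positions of the candidates. We need a small family of cuts that detects every position vector. The next lemma is a classical fact about random embeddings (see [27]), and we include its short proof.

▶ **Lemma 9.** *For every $k\ge1$ there are $h_1,\dots,h_{64k}\in\{\pm1\}^k$ such that $\frac1{64k}\sum_l|\langle h_l,x\rangle|\ge\frac14\|x\|_2$ for all $x\in\mathbb R^k$.*

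**Proof.** Choose the vectors independently and uniformly. For a unit vector $x$, the variable $\langle h_l,x\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle h_l,x\rangle|\ge1/\sqrt3$. By symmetrization and the contraction principle [20], with independent random signs $\eta_l$,

$$\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle h_1,x\rangle|-\frac1{64k}\sum_l|\langle h_l,x\rangle|\Big)\le\frac2{64k}\,\mathbb E\Big\|\sum_l\eta_lh_l\Big\|_2\le\frac14 .$$

Since $1/\sqrt3-1/4>1/4$, some choice of the vectors works. ◀

▶ **Lemma 10.** *Let $g,k$ be positive integers with $2\le gk\le n$. There is a set $S$ of at most $128k\,2^g$ rankings with $\mathsf{OPT}(S)\ge N/2+g^2k^{3/2}/48$. There is also a set of at most four rankings with $\mathsf{OPT}(S)\ge N/2+1/2$.*

**Proof.** Let $K=[gk]$ and $Z=[n]\setminus K$. For $h\in\{\pm1\}^K$, let $H^+$ and $H^-$ be the sets of its positive and negative coordinates. Define two rankings:

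- $\pi_h$ lists $H^+$, then $H^-$, then $Z$, each in increasing order.
- $\pi'_h$ lists $Z$, then $H^+$, then $H^-$, each in decreasing order.

They agree on the pairs between $H^+$ and $H^-$ and disagree on all other pairs.

Fix any ranking $\sigma$. Let $s(a,b)=1$ if $a\prec_\sigma b$, let $s(a,b)=-1$ if $b\prec_\sigma a$, and let $s(a,a)=0$. For $a\in K$, put $r_a=\sum_{b\in K}s(a,b)$. By skew-symmetry and $\sum_ar_a=0$,

$$d(\sigma,\pi_h)+d(\sigma,\pi'_h)=N-\sum_{a\in H^+,\,b\in H^-}s(a,b)=N-\sum_{a\in H^+}r_a=N-\tfrac12\langle h,r\rangle. \tag{3}$$

The entries of $r$ are $gk-1,gk-3,\dots,1-gk$ in some order. Hence $\|r\|_1=\lfloor(gk)^2/2\rfloor\ge(gk)^2/3$.

Split $K$ into $g$ blocks of size $k$, and let $r^{(1)},\dots,r^{(g)}$ be the corresponding parts of $r$. Let $S$ consist of $\pi_h$ and $\pi'_h$ for all $h=(\pm h_l,\dots,\pm h_l)$. Here $h_l$ ranges over the vectors of Lemma 9, and the $g$ signs are arbitrary. Averaging over $l$ gives an index with

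$$\sum_{j=1}^g|\langle h_l,r^{(j)}\rangle|\ge\frac14\sum_{j=1}^g\|r^{(j)}\|_2\ge\frac{\|r\|_1}{4\sqrt k}\ge\frac{g^2k^{3/2}}{12}.$$

For suitable signs, $\langle h,r\rangle\le-g^2k^{3/2}/12$. By Equation 3, one of $\pi_h,\pi'_h$ is at distance at least $N/2+g^2k^{3/2}/48$ from $\sigma$.

For the second statement, take $K=\{1,2\}$ and the two vectors $h=\pm(1,-1)$. One of them has $\langle h,r\rangle=-2$. ◀

**Proof of Theorem 1.** For the upper bound, it suffices by Equation 1 to bound $\|f(\sigma)\|_\infty$. If $m\le n$, apply Theorem 7. If $m>n$, apply Theorem 6 to the $n$ vectors of Equation 2, whose entries are at most $n$ in absolute value. This gives $O(n^{3/2}\sqrt{\log(2m/n)})$. The bound $n^2$ is trivial.

For the lower bound, we apply Lemma 10 in three ranges.

- If $m<512$, then $\Delta(n,m)=O(1)$, and the set of four rankings suffices.
- If $512\le m\le1024n$, take $g=1$ and $k=\min\{n,\lfloor m/256\rfloor\}$. Then $k\ge2$ and $k^{3/2}=\Omega(\Delta(n,m))$.
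- If $m>1024n$, take $g=\min\{n,\lfloor\log_2(m/(128n))\rfloor\}$ and $k=\lfloor n/g\rfloor$. Then $g\ge2$ and $k\ge n/(2g)$, so $g^2k^{3/2}\ge\sqrt g\,(n/2)^{3/2}=\Omega(\Delta(n,m))$.

In the last two ranges, $128k\,2^g\le m$, as required. ◀

## 5 Computing a Balanced Ranking

In this section, we prove the following statement. By Equation 1, it implies Theorem 2.

▶ **Theorem 11.** *Given $m$ preference matrices, one can find a ranking $\sigma$ with $\|f(\sigma)\|_\infty=O(m^{3/2}\log^2 2m)$ in expected polynomial time.*

**Description of the algorithm**

The algorithm uses two-ended insertion. Its first phase chooses the order. The matrix $M_{k-1}$ records the directions in which the first $k-1$ insertions can move the imbalance. We measure vectors at step $k$ by

$$\|x\|_k=\sqrt{x^{\mathsf T}M_{k-1}^{-1}x},$$

and insert the candidate whose vector is largest in this norm. The second phase chooses the signs from last to first, and biases each sign against the imbalance accumulated so far.

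> **Algorithm 1** BalancedRanking.
>
> **Input:** Preference matrices of load at most $t$, and an integer $\rho\ge\sqrt t$.
>
> 1. $M_0\leftarrow\rho^2I_m$.
> 2. For $k=1,\dots,n$:
>    - For each $b\notin\{b_1,\dots,b_{k-1}\}$, let $w_k(b)=\sum_{l<k}A(b,b_l)$.
>    - Let $b_k$ be such a $b$ that maximizes $\|w_k(b)\|_k$.
>    - Set $w_k\leftarrow w_k(b_k)$, $\;q_k\leftarrow\|w_k\|_k$ and $M_k\leftarrow M_{k-1}+w_kw_k^{\mathsf T}$.
> 3. $y_n\leftarrow0$.
> 4. For $k=n,\dots,1$:
>    - $c_k\leftarrow-w_k^{\mathsf T}y_k$. If $|c_k|>1$, abort.
>    - Draw $\varepsilon_k\in\{\pm1\}$ with mean $c_k$.
>    - $y_{k-1}\leftarrow y_k+(\varepsilon_k-c_k)M_{k-1}^{-1}w_k$.
> 5. Return the ranking given by two-ended insertion with order $(b_k)$ and signs $(\varepsilon_k)$.

We show that the numbers $q_k$ stay small, and that the second phase is then likely to succeed.

**Analysis of the insertion order**

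The norms decrease with time: $\|x\|_{k+1}\le\|x\|_k\le\|x\|_2/\rho$. For $j\le k$, candidate $b_k$ was available at step $j$. Therefore

$$w_k=w_j(b_k)+\sum_{l=j}^{k-1}A(b_k,b_l),\qquad\|w_j(b_k)\|_k\le\|w_j(b_k)\|_j\le q_j. \tag{4}$$

We also use the determinant and Sherman–Morrison identities

$$\det M_k=(1+q_k^2)\det M_{k-1},\qquad M_k^{-1}=M_{k-1}^{-1}-\frac{M_{k-1}^{-1}w_kw_k^{\mathsf T}M_{k-1}^{-1}}{1+q_k^2}. \tag{5}$$

For $\gamma>0$, let $j(k,\gamma)$ be the last step $j\le k$ with $q_j\le\gamma$. It exists because $q_1=0$. The next lemma says that $q_k$ cannot stay large for long.

▶ **Lemma 12.** *Let $0<\gamma\le1$. Suppose that $q_j\le\gamma$ and that $q_{j+1},\dots,q_{j+s}>\gamma$. Then*

$$\frac{s\gamma^2}2\le m\log\Big(1+\frac sm\Big(\gamma+\frac{s\sqrt t}\rho\Big)^2\Big). \tag{6}$$

*In particular, $k-j(k,\gamma)\le36m^2/\gamma^4$ for every $k$.*

**Proof.** By Equation 5,

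$$\log\det M_{j+s}-\log\det M_j\ge s\log(1+\gamma^2)\ge s\gamma^2/2 .$$

The left side is the log-determinant of $M_j^{-1/2}M_{j+s}M_j^{-1/2}$, whose trace is $m+\sum_{l=j+1}^{j+s}\|w_l\|_{j+1}^2$. For each of these $l$, the decomposition in Equation 4 gives

$$\|w_l\|_{j+1}\le\|w_j(b_l)\|_j+s\sqrt t/\rho\le\gamma+s\sqrt t/\rho .$$

Inequality 6 now follows from the arithmetic–geometric mean inequality for the eigenvalues.

Since $\rho\ge\sqrt t$, the right side of Inequality 6 is at most $3m\log(1+s)\le3m\sqrt s$. Hence $s\le36m^2/\gamma^4$. ◀

To avoid any dependence on $n$, we must also bound the total number of steps with large $q_k$. We state the counting argument for a subset of the voters, as this form is needed in Section 6.

▶ **Lemma 13.** *Let $J\subseteq[m]$, $0\le\alpha<\beta\le1$ and $R>0$. Let $K$ be a set of steps. Suppose that each $k\in K$ has $q_k\ge\beta$ and admits a vector $v$ supported on $J$ with $\|v\|_2\le R$ and $\|w_k-v\|_k\le\alpha$. Then*

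$$|K|\le\frac{4|J|}{\beta^2-\alpha^2}\log\Big(1+\frac{2R^2}{\rho^2(\beta^2-\alpha^2)}\Big).$$

**Proof.** If $J$ is empty, so is $K$. Otherwise, put $\eta=(\beta^2-\alpha^2)/2$ and $\mu=\eta/R^2$. Let $P:\mathbb R^J\to\mathbb R^m$ be the coordinate embedding, and define

$$G_k=\mu I+P^{\mathsf T}M_k^{-1}P,\qquad p_k=P^{\mathsf T}M_{k-1}^{-1}w_k .$$

By Equation 5, $G_k=G_{k-1}-p_kp_k^{\mathsf T}/(1+q_k^2)$. So at every step,

$$\frac{\det G_k}{\det G_{k-1}}=1-\frac{p_k^{\mathsf T}G_{k-1}^{-1}p_k}{1+q_k^2}\le1 .$$

For $k\in K$, write $v=Pu$. Since $G_{k-1}$ is positive definite,

$$p_k^{\mathsf T}G_{k-1}^{-1}p_k\ge2u^{\mathsf T}p_k-u^{\mathsf T}G_{k-1}u=q_k^2-\|w_k-v\|_k^2-\mu\|v\|_2^2\ge q_k^2-\alpha^2-\eta .$$

The function $(q^2-\alpha^2-\eta)/(1+q^2)$ increases with $q\ge0$, and its value at $\beta$ is at least $\eta/2$. So $\log\det G_k$ drops by at least $\eta/2$ at each step of $K$. It starts at $|J|\log(\mu+\rho^{-2})$ and never falls below $|J|\log\mu$. The bound follows. ◀

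▶ **Lemma 14.** *There is a constant $C_1\ge1$ such that, for every $0<\gamma\le1$, at most $C_1m\gamma^{-2}\log(2m/\gamma)$ steps have $q_k>\gamma$.*

**Proof.** For such a step, let $j=j(k,\gamma/2)$ and $v=\sum_{l=j}^{k-1}A(b_k,b_l)$. Lemma 12 gives $\|v\|_2\le R:=576m^2\sqrt t/\gamma^4$. Equation 4 gives $\|w_k-v\|_k\le\gamma/2$. Apply Lemma 13 with $J=[m]$, $\alpha=\gamma/2$ and $\beta=\gamma$, and use $\rho\ge\sqrt t$. ◀

**Analysis of the signs**

From now on, fix $\delta=(C_2\log2m)^{-1/2}\le1$, where $C_2$ is a sufficiently large constant.

▶ **Lemma 15.** *Suppose that $q_k\le\delta$ for all $k$. Then, with probability at least $1/2$, Algorithm 1 returns a ranking $\sigma$ with $\|f(\sigma)\|_\infty\le2\rho\sqrt{\log8m}$.*

**Proof.** As long as the algorithm has not aborted,

$$M_{k-1}y_{k-1}=(M_k-w_kw_k^{\mathsf T})y_k+(\varepsilon_k-c_k)w_k=M_ky_k+\varepsilon_kw_k .$$

Hence $M_ky_k=\sum_{l>k}\varepsilon_lw_l$. By Equation 2, a completed run has $f(\sigma)=\rho^2y_0$.

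For the analysis, keep $y$ constant after an abort. Then $y_n,y_{n-1},\dots,y_0$ is a martingale. The first phase is deterministic, so all $w_l$ and $M_l$ are fixed. For a fixed nonzero $\lambda\in\mathbb R^m$, put $a_l=\lambda^{\mathsf T}M_{l-1}^{-1}w_l$. Conditioned on the past, the increment of $\lambda^{\mathsf T}y$ at step $l$ lies in an interval of length $2|a_l|$. By Equation 5 and $q_l\le1$,

$$\sum_{l>k}a_l^2=\sum_{l>k}(1+q_l^2)\,\lambda^{\mathsf T}(M_{l-1}^{-1}-M_l^{-1})\lambda\le2\lambda^{\mathsf T}M_k^{-1}\lambda .$$

The Azuma–Hoeffding inequality now gives, for $u>0$,

$$\Pr\big[|\lambda^{\mathsf T}y_k|>u\big]\le2\exp\Big(-\frac{u^2}{4\lambda^{\mathsf T}M_k^{-1}\lambda}\Big). \tag{7}$$

We first bound the probability of an abort. A step with $w_k=0$ never aborts. For any other step, take $\lambda=w_k$ in Inequality 7. Since $w_k^{\mathsf T}M_k^{-1}w_k\le q_k^2$, the step aborts with probability at most $2\exp(-1/(4q_k^2))$.

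For $r\ge0$, consider the steps with $2^{-r-1}\delta<q_k\le2^{-r}\delta$. By Lemma 14 and $\log x\le x$, there are at most $16C_1m^2\delta^{-3}8^r$ of them. The total probability of an abort is thus at most

$$32C_1m^2\delta^{-3}\sum_{r\ge0}8^r\exp\Big(-\frac{4^r}{4\delta^2}\Big).$$

This is at most $1/4$ for every $m\ge1$ when $C_2$ is large enough.

Finally, take $k=0$, $\lambda=\rho^2e_i$ and $u=2\rho\sqrt{\log8m}$ in Inequality 7. Each coordinate of $\rho^2y_0$ exceeds $u$ in absolute value with probability at most $1/(4m)$. A union bound completes the proof. ◀

**Proof of Theorem 11.** Run Algorithm 1 with $t=m$ and $\rho=\lceil64m^{3/2}/\delta^3\rceil$. Let $\gamma=\delta/2$ and $s=\lceil7m/\gamma^2\rceil$. Then $s\le8m/\gamma^2$, so $s\sqrt m/\rho\le\gamma$.

Suppose that $k-j(k,\gamma)\ge s$ for some $k$. Then Inequality 6 gives $x/2\le\log(1+4x)$ for $x=s\gamma^2/m\ge7$. This is false for every $x\ge7$. Hence $k-j(k,\gamma)<s$ for all $k$, and Equation 4 gives

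$$q_k\le\gamma+s\sqrt m/\rho\le\delta .$$

By Lemma 15, a run succeeds with probability at least $1/2$, with error $2\rho\sqrt{\log8m}=O(m^{3/2}\log^22m)$. Success can be checked by computing $f(\sigma)$, so we repeat until it occurs.

A run takes $O(n^2m^2)$ arithmetic operations, using Equation 5 to update the inverses and comparing squared norms. Each $M_k$ is computed directly from sums of input entries, and $y_k=M_k^{-1}\sum_{l>k}\varepsilon_lw_l$. So all the numbers involved have polynomial bit length. ◀

## 6 Extension to Incomplete Rankings and Ties

We now replace the number of voters by the load. By Equation 1, the next statement implies Theorem 3.

▶ **Theorem 16.** *Given $m$ preference matrices of load at most $t$, where $t\ge1$, one can find a ranking $\sigma$ with $\|f(\sigma)\|_\infty=O(t^{3/2}\log^52m)$ in expected polynomial time.*

The algorithm is unchanged apart from the value of $\rho$. The idea of the analysis is that a candidate's vector can grow much only in the coordinates of voters who involve many recent insertions. There are few such voters when the load is small. Lemma 13 then shows that raising the threshold on $q_k$ slightly halves the number of steps above it.

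**Proof.** Let $L$ be the least positive integer with $2^L>4C_1m\delta^{-2}\log(4m/\delta)$. Define

$$\kappa=\frac\delta{2L},\qquad\Lambda=\log\Big(1+\frac{4\cdot576^2m^4}{\kappa\delta^9}\Big),\qquad s=\frac{16t\Lambda}{\kappa\delta},\qquad\rho=\Big\lceil\frac{4s\sqrt t}\kappa\Big\rceil .$$

Both $L$ and $\Lambda$ are $O(\log2m)$. Also $s\ge1$ and $\rho\ge\sqrt t$, and

$$\rho=O(t^{3/2}\Lambda L^2\delta^{-3})=O(t^{3/2}\log^{9/2}2m).$$

By Lemma 15, it suffices to show that $q_k\le\delta$ for all $k$.

For $0\le r\le L$, let $\gamma_r=\delta/2+r\kappa$ and $K_r=\{k:q_k>\gamma_r\}$. Lemma 14 gives $|K_0|<2^L$. We claim that $|K_{r+1}|\le|K_r|/2$ for every $r<L$. The claim implies that $K_L$ is empty, which is what we need because $\gamma_L=\delta$.

Let $J$ be the set of voters who involve more than $s$ of the candidates $b_l$ with $l\in K_r$. Each candidate is involved by at most $t$ voters, so $|J|\le t|K_r|/s$.

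Take $k\in K_{r+1}$, and put $j=j(k,\gamma_r)$ and $u=\sum_{l=j}^{k-1}A(b_k,b_l)$. Let $v$ agree with $u$ on $J$ and be zero elsewhere. Since $\gamma_r\ge\delta/2$, Lemma 12 gives

$$\|v\|_2\le\|u\|_2\le R:=576m^2\sqrt t/\delta^4 .$$

All the steps $j+1,\dots,k-1$ belong to $K_r$. So $|u_i|\le s+1\le2s$ for every voter $i\notin J$. Moreover, $u_i=0$ unless voter $i$ involves $b_k$, which holds for at most $t$ voters. Hence $\|u-v\|_2\le2s\sqrt t$. By Equation 4,

$$\|w_k-v\|_k\le\gamma_r+2s\sqrt t/\rho\le\gamma_r+\kappa/2 .$$

Apply Lemma 13 with $\alpha=\gamma_r+\kappa/2$ and $\beta=\gamma_{r+1}$. Here $\beta^2-\alpha^2\ge\kappa\delta/2$, so the logarithm in that lemma is at most $\Lambda$. We obtain

$$|K_{r+1}|\le\frac{8|J|\Lambda}{\kappa\delta}\le\frac{8t\Lambda}{s\kappa\delta}|K_r|=\frac{|K_r|}2 .$$

This proves the claim. The running time is bounded as in Theorem 11. ◀

**Proof of Corollary 4.** Let $\pi_1,\dots,\pi_m$ be the given rankings. Take the preference matrix of each $\pi_i$ and set its entries to zero on all pairs that $\omega$ does not tie. Let $\tau$ be the ranking given by Theorem 7, or by Theorem 11 for the algorithmic statement. Break the ties of $\omega$ according to $\tau$, and call the result $\sigma$. Only the tied pairs change their cost, and

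$$d(\sigma,\pi_i)-d(\omega,\pi_i)=-\tfrac12f_i(\tau)\qquad\text{for every } i .$$

Both bounds follow. ◀

## 7 Conclusion

We have determined, up to a constant factor, how far the optimum of maximum rank aggregation can exceed half the number of pairs. With $m\le n$ voters, each can be given half of the pairs up to an error of $O(m^{3/2})$. A polynomial-time algorithm comes within a factor of $O(\log^22m)$ of this bound, and it also handles incomplete rankings and ties.

Two questions remain open. The first is whether the bound $O(m^{3/2})$ can be attained in polynomial time without the logarithmic factors. The second is whether instances of load $t$ always admit a ranking with imbalance $O(t^{3/2})$. We do not know, even non-constructively, whether any bound depending on $t$ alone holds.
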